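# A Warm Start with Boundedly Many Subproblems per Step for Hybrid MPC of Regular, Strictly Dissipative Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid Model Predictive Control (MPC) requires one Mixed-Integer Quadratic Program (MIQP) per time step. Marcucci and Tedrake showed that shifting the branch-and-bound frontier and its dual bounds reduces this task to a one-step look-ahead. Their result assumes a perfect model and no terminal conditions, and holds as the horizon $T$ tends to infinity.

We prove a guarantee for finite horizons, with zero optimality tolerance, model errors, and terminal penalties. Our warm start propagates bounds on short overlapping time windows. Suppose that the problem has bounded data, is strictly dissipative, and is either locally controllable or stable without binding state or terminal constraints. Then, for every sufficiently long horizon, each step is solved and certified with a number of convex subproblems bounded independently of $T$. The errors may be large, provided that the excess of the optimal cost over that of a reference trajectory stays bounded. On a scalar system in this class, frontier shifting needs $2^{\Omega(T)}$ subproblems per step on average. For nondegenerate regulation problems with long horizons and small persistent errors, one subproblem per step suffices.

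## I. Introduction

Model Predictive Control (MPC) of a hybrid linear system calls for a Mixed-Integer Quadratic Program (MIQP) in every sampling period. The usual solver is Branch and Bound (B&B), which splits the MIQP into convex Quadratic Programs (QPs). Their number can be exponential in the horizon $T$. Yet consecutive MIQPs share all but one of their stages, and one may hope that the number of QPs in an update does not grow with $T$ at all.

Marcucci and Tedrake [1] gave strong evidence for this hope. They shift the leaves of the B&B tree in time, and their Theorem 1 equips each shifted leaf with a dual bound. Their central result follows from it [1, Theorems 2 and 3]: for a perfect model and $T\to\infty$, the shifted leaves contain an $\varepsilon$-optimal assignment and certify it, so only the last stage needs to be reoptimized. The argument requires that cost eventually stops accumulating. It does not cover finite horizons, model errors, or terminal penalties and constraints. This paper addresses these four restrictions.

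### A. Related Works

Before [1], the data carried between time steps consisted mainly of the previous solution or the tree path leading to it [2]. Later methods store Benders cuts [3]. For mixed-integer linear programs, dual bounds from a stored tree have been extended to perturbations of all the problem data [4]. The complexity of B&B can be certified offline for a given parametric MIQP [5], and fixing or relaxing the tail of the horizon trades optimality for speed [6]. We know of no earlier bound, uniform in a finite horizon, on the QPs needed for an exact update under model errors.

Our assumptions come from economic MPC, where strict dissipativity is the standard route to turnpike properties of states and costates [7], [8]. The closest work is that of Faulwasser and Murray [9]. They show that optimal integer inputs take their steady-state value at all but boundedly many stages, and use this to prioritize B&B nodes. Our Lemma 2 is a variant of these known results. A turnpike gives a good guess, but it does not make B&B efficient at proving the guess optimal, as Theorem 4 shows.

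Cutting a hybrid control problem in time and pricing the states at the cuts is temporal Lagrangian decomposition [10]. In general it leaves a duality gap. For block-structured integer programs, such gaps can be closed by dualizing redundant constraints [11]. Overlapping windows are established in continuous optimal control [12]. Sparse quadratic problems with indicator variables admit efficient exact dynamic programs under a margin condition [13]. We borrow the averaging over translated partitions from Hochbaum and Maass [14]. The passage from window inequalities to a global one is modeled on Knabe's criterion for spin chains [15].

### B. Contribution

We replace the B&B frontier with a family of window MIQPs of fixed length. For systems with uniformly bounded data, we prove the following.

1. The window values yield a sufficient test for global optimality (Proposition 1). They can be propagated over any number of steps and under any errors, with a loss that depends only on the change of two costates (Theorem 1).
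2. Under strict dissipativity, regularity, and bounded excess cost, each step requires four MIQPs with at most $\kappa$ stages of binaries each. This holds for all sufficiently large $T$, with $\kappa$ independent of $T$ (Theorem 2, the main result). The system may switch and accumulate cost forever.
3. For locally controllable regulation problems with a definite state weight, an isolated equilibrium mode, and a unique optimal mode sequence, one QP per step suffices if $T$ is large and the errors are small (Theorem 3).
4. On a system covered by Theorem 2, the method of [1] needs exponentially many QPs per step on average, even if its dual bounds are replaced by the exact subproblem values (Theorem 4).

These guarantees use hypotheses that [1] does not make. Appendix A shows that exact updates become NP-hard if strict dissipativity is simply dropped. The constant $\kappa$ can be large, and we make no claim about practical running times.

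### C. Article Organization

Section II states the problem. Section III constructs the certificate, and Section IV propagates it in time. Section V bounds the number of subproblems, and Section VI compares the result with frontier shifting. Section VII concludes. Appendix A discusses extensions and limits, while Appendices B and C contain the deferred proofs.

### D. Notation

The Euclidean norm is $|\cdot|$, and other vector norms carry a subscript. The spectral norm is $\|\cdot\|$. Time intervals such as $[a,b)$ contain only integers. A function on $\mathbb R_{\ge0}$ is of class $\mathcal K$ if it is continuous, strictly increasing, and zero at zero. All time indices are absolute.

## II. Hybrid Model Predictive Control

### A. Mixed Logical Dynamical Systems

We consider a possibly time-varying Mixed Logical Dynamical (MLD) system [16],

$$
\xi_{\tau+1}=A_\tau\xi_\tau+B_\tau u_\tau+e_\tau,\qquad (\xi_\tau,u_\tau)\in\mathcal D_\tau,\qquad v_\tau:=Vu_\tau\in\{0,1\}^m. \tag{1}
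$$

Here $\xi_\tau\in\mathbb R^{n_x}$ is the measured state, $e_\tau$ is the model error, $\mathcal D_\tau$ is a polytope, and $V$ selects the binary inputs.

Throughout, the sets $\mathcal D_t$ and all the matrices and vectors defining the dynamics and the costs are bounded uniformly in time. We fix a polytope $\mathcal X$, of diameter $\Delta$, that contains $x$ and $A_tx+B_tu$ for all $t$ and all $(x,u)\in\mathcal D_t$.

A *trajectory on* $[a,b)$ is a sequence $z=(x_a,u_a,\dots,u_{b-1},x_b)$ that satisfies (1) with zero errors.

### B. The Optimal Control Problem

The stage cost is $\ell_t(x,u):=|Q_tx-y_t|^2+|R_tu-w_t|^2$, with no rank condition. We write

$$
J_{a,b}(z):=\sum_{t=a}^{b-1}\ell_t(x_t,u_t).
$$

At time $\tau$, the horizon ends at $\sigma:=\tau+T$. The terminal function $f_\sigma$ has the form $|Q^f_\sigma x-y^f_\sigma|^2$ on a polyhedral terminal set, and is $+\infty$ elsewhere. The controller solves

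$$
\mathbf P_\tau:\quad \theta_\tau:=\min\{J_{\tau,\sigma}(z)+f_\sigma(x_\sigma)\mid z\text{ is a trajectory on }[\tau,\sigma),\ x_\tau=\xi_\tau\} \tag{2}
$$

and applies the first input. We denote by $\Theta_t(x)$ the optimal cost from state $x$ at time $t$ to the same end time $\sigma$, including $f_\sigma$.

### C. Costates and Reduced Costs

An *incumbent* is a feasible $z^*$ that solves the QP obtained from (2) by fixing the binaries to $v^*$. The multipliers $\lambda_\tau,\dots,\lambda_\sigma$ of the initial condition and the dynamics of this QP are its *costates*. They exist because the constraints are polyhedral. Define

$$
h_t(x,u):=\ell_t(x,u)-\ell_t(x_t^*,u_t^*)-\lambda_t^\top(x-x_t^*)+\lambda_{t+1}^\top(A_tx+B_tu-x_{t+1}^*).
$$

The incumbent minimizes the Lagrangian stage by stage. That is, $x^*_\sigma$ minimizes $f_\sigma(x)-\lambda_\sigma^\top x$, and

$$
h_t(x,u)\ge0\quad\text{for all }(x,u)\in\mathcal D_t\text{ with }Vu=v_t^*. \tag{3}
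$$

For $b<\sigma$, the *reduced cost* of a trajectory on $[a,b)$ is

$$
H_{a,b}(z):=\sum_{t=a}^{b-1}h_t(x_t,u_t)=J_{a,b}(z)-J_{a,b}(z^*)-\lambda_a^\top(x_a-x_a^*)+\lambda_b^\top(x_b-x_b^*). \tag{4}
$$

For $b=\sigma$, we define it by the last expression, with the final term replaced by $f_\sigma(x_\sigma)-f_\sigma(x_\sigma^*)$. Reduced costs add over adjacent intervals. If $z$ is feasible for $\mathbf P_\tau$, then $H_{\tau,\sigma}(z)$ is its objective minus that of $z^*$.

## III. Construction of the Window Certificate

By (3), a competitor can gain on the incumbent only at stages where its binaries differ. We would like to exclude such gains one window at a time. The difficulty is that a window has free boundary states, so a deviation near its boundary can look profitable when it is not. We therefore add a surcharge $p$ to deviations near a boundary, and compensate with a small discount $q$ on all deviations.

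Fix $p,q>0$ and positive integers $g,k,K$ such that

$$
k\ge\max\{2g,\,4gp/q\},\qquad T\ge T_0:=2K+2g+k. \tag{5}
$$

We use the following terms.

- The *core* is $\mathcal C:=[\tau+K,\sigma-K)$.
- The *cuts* are the times in $[\tau+K+g,\sigma-K-g]$.
- For each residue $j$ modulo $k$, the cuts congruent to $j$ define a partition $\Pi_j$ of $[\tau,\sigma)$. It consists of a *head window*, possibly some *interior windows* of length $k$, and a *tail window*.
- A window has one *rim* for each cut that bounds it, namely its $g$ stages nearest to that cut. The union of the rims of $W$ is $\partial W$.

For a set of stages $Z$, let $d(Z):=\sum_{t\in Z\cap\mathcal C}|v_t-v_t^*|_1$. On binary vectors this is an affine function of $v$. The cost of a window $W=[a,b)$ is

$$
G_W(z):=H_{a,b}(z)+p\,d(\partial W)-q\,d(W). \tag{6}
$$

We consider three kinds of convex MIQP:

- For an interior window, $\phi_W$ is the minimum of $G_W$ over the trajectories on $W$ with $d(W)\ge1$. It is $+\infty$ if there are none.
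- The value $\phi_{\rm head}$ is the minimum of the average of the $k$ head-window costs, over the trajectories on the longest head window that start at $\xi_\tau$.
- The value $\phi_{\rm tail}$ is the minimum of the average of the $k$ tail-window costs, over the trajectories on the longest tail window.

Each of these problems has at most $K+g+k$ stages.

**Proposition 1.** *Let $z^*$ be optimal among the feasible solutions of $\mathbf P_\tau$ that share its binaries on the core. Suppose that*

$$
\phi_{\rm head}\ge-q/4,\qquad\phi_{\rm tail}\ge-q/4,\qquad\phi_W\ge0\ \text{ for all interior }W. \tag{7}
$$

*Then $z^*$ is optimal for $\mathbf P_\tau$.*

*Proof.* It suffices to consider a feasible $z$ with $d:=d(\mathcal C)\ge1$. Every interior window has $G_W(z)\ge0$. This follows from (7) if $d(W)\ge1$, and from (3) otherwise.

A stage $t$ lies in a rim of the cut $a$ only if $a-g\le t<a+g$, which holds for at most $2g$ cuts. Each cut belongs to one partition, so $\sum_j\sum_{W\in\Pi_j}d(\partial W)\le2gd$. Summing (6) over $\Pi_j$ and averaging over $j$ gives

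$$
H_{\tau,\sigma}(z)\ge\frac1k\sum_j\sum_{W\in\Pi_j}G_W(z)+qd-\frac{2gp}{k}d\ge-\frac q2+\frac q2d\ge0.\qquad\blacksquare
$$

The number of windows does not appear in this estimate. This is why no optimality tolerance is needed, however long the horizon.

## IV. Propagation of Window Lower Bounds

The constraints of an interior window involve neither the measured state nor the terminal set. Its value can therefore be reused.

**Theorem 1.** *Let $W=[a,b)$ be an interior window at two time steps, with arbitrary model errors in between. Let the incumbents be $z^\circ$ and $z^*$, their costates $\lambda^\circ$ and $\lambda$, and the window values $\phi^\circ_W$ and $\phi_W$. If the incumbents have the same binaries on $W$, then*

$$
\phi_W\ge\phi_W^\circ-\Delta\big(|\lambda_a-\lambda_a^\circ|+|\lambda_b-\lambda_b^\circ|\big). \tag{8}
$$

*Proof.* The two window problems have the same feasible set and the same terms in $d$. By (4), their objectives differ by

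$$
G_W(z)-G_W^\circ(z)=H_{a,b}(z^\circ)-(\lambda_a-\lambda_a^\circ)^\top(x_a-x_a^\circ)+(\lambda_b-\lambda_b^\circ)^\top(x_b-x_b^\circ),
$$

where $H$ refers to $z^*$. The first term is nonnegative by (3), and all four states lie in $\mathcal X$. $\blacksquare$

This bound differs from [1, Theorem 1] in three ways.

- There, the error multiplies a dual variable of each individual leaf. Here it acts only through two costates of the incumbent.
- There, each shift fills the new stage with zero multipliers, so the information is gone after $T$ shifts. In (8), the age of a bound plays no role.
- There, terminal conditions add terms that can be negative, and infeasibility certificates can be lost [1, Section VIII]. Here there is no additional term, and $\phi_W^\circ=\infty$ implies $\phi_W=\infty$.

A *record* of an interior window consists of its value, together with the binaries and the two costates used to compute it. At time $0$, we solve $\mathbf P_0$ and create a record for every interior window. At each time $\tau\ge1$, the algorithm proceeds as follows.

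1. Fix the core binaries to their values in the solution of $\mathbf P_{\tau-1}$. Solve this *restricted problem* to obtain $z^*$ and its costates.
2. Accept an interior window if its record has the current binaries and the right-hand side of (8) is nonnegative. Solve every other interior window and record it.
3. Compute $\phi_{\rm head}$ and $\phi_{\rm tail}$.
4. If (7) holds, return $z^*$. If it fails, or if the restricted problem is infeasible, solve $\mathbf P_\tau$ by ordinary B&B.

By Proposition 1 and Theorem 1, this algorithm is exact for every system of Section II. The assumptions below serve only to bound its work.

## V. Finite-Horizon Analysis

### A. Assumptions

Let $\bar z$ be a trajectory on $[0,\infty)$, called the *reference*. The algorithm does not need to know it.

**Assumption 1 (strict dissipativity).** *There are $c>0$, functions $\alpha,\omega$ of class $\mathcal K$, and functions $S_t:\mathcal X\to\mathbb R$ with $|S_t(x)|\le\omega(|x-\bar x_t|)$, such that*

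$$
\ell_t(x,u)-\ell_t(\bar x_t,\bar u_t)+S_t(x)-S_{t+1}(A_tx+B_tu)\ge\alpha(|x-\bar x_t|)+c|Vu-\bar v_t|_1 \tag{9}
$$

*for all $t$ and all $(x,u)\in\mathcal D_t$ with binary $Vu$.*

Nothing is required of fractional inputs, so the convex relaxation may be weak.

**Assumption 2 (regularity).** *One of the following holds.*

*(C) Local controllability. There are $N\ge1$ and $r>0$ with this property. For all $t$ and $|\zeta_1|,|\zeta_2|\le r$, some trajectory $z$ on $[t,t+N)$ with binaries $\bar v$ joins $\bar x_t+\zeta_1$ to $\bar x_{t+N}+\zeta_2$, and its reflection $2\bar z-z$ is also a trajectory.*

*(S) Stability. There is no terminal constraint and, for all $t$, we have $\mathcal D_t=\mathcal X\times\mathcal U_t$, $\|A_t\|\le\gamma<1$, and $A_t\mathcal X+B_t\mathcal U_t\subset\operatorname{int}\mathcal X$. In this case we set $N:=r:=1$.*

Case (C) allows state and terminal constraints. Case (S) allows systems whose inputs are all binary.

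**Assumption 3 (bounded excess cost).** *There is $M\ge0$, independent of $T$, such that $\theta_\tau\le J_{\tau,\tau+T}(\bar z)+M$ for all $\tau$.*

This is the only condition on the model errors.

**Example 1.** Consider the cart-pole with soft walls of [1, Section IX], with its terminal penalty and constraint, and let $\bar z=0$. None of its four contact indicators can equal one in some ball $|x|<r_0$. Hence $\ell\ge|x|^2\ge|x|^2/2+r_0^2|v|_1/8$, which is (9) with $S=0$. With zero indicators and contact forces, the remaining constraints are slack near the origin, and the system is controllable from the cart force. This gives (C). Assumption 3 holds for any errors that leave the state steerable to the origin within a fixed number of steps, not exceeding $T$.

### B. Errors with Bounded Excess Cost

For a trajectory $z$, let $\rho_t:=|x_t-\bar x_t|$ and $E_{a,b}(z):=J_{a,b}(z)-J_{a,b}(\bar z)$. Summing (9) gives

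$$
E_{a,b}(z)\ge\sum_{t=a}^{b-1}\big(\alpha(\rho_t)+c|v_t-\bar v_t|_1\big)-\omega(\rho_a)-\omega(\rho_b)\ge-2\omega(\Delta). \tag{10}
$$

The next two lemmas are proved in Appendix B.

**Lemma 1.** *Under Assumption 2, there is $L>0$, independent of $\tau$ and $T$, with the following property. If $t_1+2N\le t_2\le\sigma$, and $x^i\in\mathcal X$ is within $r$ of $\bar x_{t_i}$ for $i=1,2$, then*

$$
\Theta_{t_1}(x^1)\le J_{t_1,t_2}(\bar z)+\Theta_{t_2}(x^2)+L\big(|x^1-\bar x_{t_1}|+|x^2-\bar x_{t_2}|\big).
$$

**Lemma 2.** *Under Assumptions 1–3, there is a bounded sequence $\bar\lambda_t$ with the following property. For every $\eta>0$ there is $K_0(\eta)\ge1$, independent of $\tau$ and $T$, such that every optimal solution $z^*$ of $\mathbf P_\tau$, with any costates, satisfies*

$$
v_t^*=\bar v_t,\qquad|x_t^*-\bar x_t|\le\eta,\qquad|\lambda_t-\bar\lambda_t|\le\eta,\qquad|E_{a,b}(z^*)|\le\eta \tag{11}
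$$

*for all $t$ and $a\le b$ in $\mathcal I:=[\tau+K_0,\sigma-K_0]$.*

We can now choose the parameters. Let $\Lambda:=\max\{L,1+\sup_t|\bar\lambda_t|\}$ and $\Psi(s):=\omega(s)+\Lambda s$. Pick $q,\eta,p,g,k,K$, in this order, so that

$$
\begin{gathered}
0<q\le c/2,\qquad 0<\eta\le\min\{r,1\},\qquad15\Psi(\eta)+4\Delta\eta\le q/4,\\
p\ge\max\{q,\Psi(\Delta)\},\qquad g\ge\frac{M+5\Psi(\Delta)}{\alpha(\eta)},\qquad k\ge\frac{4gp}q,\qquad K\ge K_0(\eta)+g+2N.
\end{gathered}\tag{12}
$$

None of them depends on $T$. The next lemma is the key estimate. It shows that a window cannot gain much from its free boundary states.

**Lemma 3.** *Let Assumptions 1–3, (5), and (12) hold, and let the incumbent be optimal for $\mathbf P_\tau$. Let $z$ be a trajectory on a window $W$, starting at $\xi_\tau$ if $W$ is a head window. Then*

$$
G_W(z)\ge q\,d(W)-15\Psi(\eta).
$$

*Proof.* Note that $|\lambda_t|\le\Lambda$ on $\mathcal I$, and $\eta\le\Lambda\eta\le\Psi(\eta)$.

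*Step 1: the two ends of the horizon.* Let $t\in\mathcal I$. Assumption 3, (10), and $f_\sigma\ge0$ show that both $E_{\tau,t}(z^*)$ and $E_{t,\sigma}(z^*)+f_\sigma(x_\sigma^*)$ are at most $M+2\omega(\Delta)$. Apply (10) to $z$, and bound the costate term in (4) by $\Lambda\Delta$. For a trajectory on $[\tau,t)$ starting at $\xi_\tau$, respectively on $[t,\sigma)$, we obtain

$$
H_{\tau,t}(z),\ H_{t,\sigma}(z)\ \ge\ -M-4\Psi(\Delta). \tag{13}
$$

Suppose also that $\rho_t\le\eta$. If $t_2:=t+2N\in\mathcal I$, optimality of $z^*$ and Lemma 1 give

$$
J_{\tau,t_2}(z^*)+\Theta_{t_2}(x_{t_2}^*)\le J_{\tau,t}(z)+\Theta_t(x_t)\le J_{\tau,t}(z)+J_{t,t_2}(\bar z)+\Theta_{t_2}(x_{t_2}^*)+2\Lambda\eta.
$$

If $t_1:=t-2N\in\mathcal I$, they give

$$
J_{t_1,\sigma}(z^*)+f_\sigma(x_\sigma^*)=\Theta_{t_1}(x_{t_1}^*)\le J_{t_1,t}(\bar z)+J_{t,\sigma}(z)+f_\sigma(x_\sigma)+2\Lambda\eta.
$$

By (11), replacing $\bar z$ with $z^*$ on the $2N$ connecting stages changes the cost by at most $\eta$. Moreover, $|\lambda_t^\top(x_t-x_t^*)|\le2\Lambda\eta$. In the two respective cases, therefore,

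$$
H_{\tau,t}(z),\ H_{t,\sigma}(z)\ \ge\ -5\Psi(\eta). \tag{14}
$$

*Step 2: trimming the window.* Let $W=[a,b)$. Its *left zone* $Z_1$ is its left rim or, for a head window, the $g$ stages preceding the core. Its *right zone* $Z_2$ is its right rim or, for a tail window, the $g$ stages following the core. The zone $Z_1$ precedes $Z_2$. By (5) and (12), both zones and their endpoints lie in $\mathcal I$. So do the times $t_2$ and $t_1$ of Step 1, when $t$ is in the zone before or after the core, respectively.

In Step 3 we choose $\tilde a$ in $Z_1$, and $\tilde b$ in $Z_2$ or immediately after it, such that $d([\tilde a,\tilde b))=d(W)$. For any such choice, (4), (10), and (11) imply

$$
H_{\tilde a,\tilde b}(z)\ge c\,d(W)+\sum_{t=\tilde a}^{\tilde b-1}\alpha(\rho_t)-\Psi(\rho_{\tilde a})-\Psi(\rho_{\tilde b})-3\Psi(\eta).
$$

Since $c-q\ge q$, we get $G_W(z)\ge q\,d(W)-3\Psi(\eta)+\Gamma_1+\Gamma_2$, where

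$$
\begin{aligned}
\Gamma_1&:=H_{a,\tilde a}(z)+p\,d(Z_1)+\sum_{t\in Z_1,\ t\ge\tilde a}\alpha(\rho_t)-\Psi(\rho_{\tilde a}),\\
\Gamma_2&:=H_{\tilde b,b}(z)+p\,d(Z_2)+\sum_{t\in Z_2,\ t<\tilde b}\alpha(\rho_t)-\Psi(\rho_{\tilde b}).
\end{aligned}
$$

*Step 3: choice of the trimming points.* It remains to ensure $\Gamma_i\ge-6\Psi(\eta)$ for $i=1,2$. There are three cases.

- *The zone contains a deviation: $d(Z_i)\ge1$.* Then it meets the core, so it is a rim. We do not trim this side, and $\Gamma_i\ge p-\Psi(\Delta)\ge0$.
- *We have $d(Z_i)=0$, and $\rho_t\le\eta$ for some $t\in Z_i$.* We trim at $t$. The discarded stages do not contribute to $d(W)$. Their reduced cost is nonnegative by (3) if $Z_i$ is a rim, and at least $-5\Psi(\eta)$ by (14) otherwise. Hence $\Gamma_i\ge-6\Psi(\eta)$.
- *We have $d(Z_i)=0$, and $\rho_t>\eta$ throughout $Z_i$.* We trim at the outer end of the zone, keeping all of its stages. The discarded part is empty for a rim. Otherwise it lies outside the core and satisfies (13). Hence $\Gamma_i\ge g\alpha(\eta)-M-5\Psi(\Delta)\ge0$. $\blacksquare$

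**Theorem 2.** *Let Assumptions 1–3 hold, choose the parameters as in (12), and set $\kappa:=\max\{2K,K+g+k\}$. For every $T\ge T_0$ and every $\tau\ge1$, the algorithm of Section IV finds an optimal solution of $\mathbf P_\tau$ and certifies it through (7). It solves four MIQPs, each with at most $\kappa m$ binaries, and hence fewer than $2^{\kappa m+3}$ QPs. The constant $\kappa$ does not depend on $T$ or $\tau$, and depends on the errors only through $M$.*

*Proof.* We use induction on $\tau$. The hypothesis is that $\mathbf P_{\tau-1}$ was solved to optimality, and that each of its interior windows has a record made with an optimal incumbent. This holds after the initialization.

The core at time $\tau$ lies in the interval $\mathcal I$ of both $\mathbf P_{\tau-1}$ and $\mathbf P_\tau$. By Lemma 2, the binaries fixed in step 1 equal $\bar v$, and so do the core binaries of every optimal solution of $\mathbf P_\tau$. The restricted problem therefore returns an optimal $z^*$.

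Lemma 3 and (12) now give $\phi_{\rm head},\phi_{\rm tail}\ge-q/4$. They also show that every interior value computed with an optimal incumbent, now or earlier, is at least $q-15\Psi(\eta)\ge4\Delta\eta$.

Consider an interior window with a record. The recorded and the current binaries both equal $\bar v$. At each end, the recorded and the current costates are within $\eta$ of $\bar\lambda$. The loss in (8) is thus at most $4\Delta\eta$, and the window is accepted.

The only interior window without a record is the one ending at $\sigma-K-g$. It is solved, passes the test, and is recorded. This proves (7) and completes the induction.

The MIQPs solved are the restricted problem, the head, the tail, and the new window. On $n$ binaries, B&B solves at most $2^{n+1}-1$ QPs. One more QP yields the costates, and the stated count follows. $\blacksquare$

Each interior window is thus solved once in its lifetime. Only the QPs of the restricted problem have $T$ stages. Storing and checking the records takes $O(T)$ memory and arithmetic operations per step.

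### C. Regulation with Small Errors

A large error can create an entirely new transient, which is why the algorithm reoptimizes the head. For regulation with small errors, this work can be avoided too. The following result does not use Assumptions 1 and 3.

**Assumption 4 (nondegenerate regulation).**

1. *The data are time invariant, $\ell(x,u)=|Qx|^2+|Ru|^2$ with $Q$ of full column rank, and $f(0)=0$.*
2. *The one-step value $c_0:=\min\{\ell(x,u)\mid(x,u)\in\mathcal D,\ Vu\in\{0,1\}^m\setminus\{0\}\}$ is positive and finite.*
3. *The infinite-horizon problem from $\xi_0$ has a minimizer $\bar z$ of finite cost $\theta_\infty$, and all its minimizers have the same binaries $\bar v$.*
4. *Zero is a trajectory, and (C) holds along both $\bar z$ and the zero trajectory.*

Finiteness of $\theta_\infty$ implies that $\bar x_t\to0$, and that $\bar v_t=0$ from some time $n_0$ on.

Consider the $n$-step evolutions of (1) from $\xi_0$, treating errors with $|e_t|_\infty\le\delta$ as decision variables. Charge each evolution its stage costs, plus $c_0$ if its binaries equal $\bar v$ on $[0,n)$. Let $\beta(n,\delta)$ be the minimum charge. This is a single MIQP, because the extra charge equals $c_0\max\{0,1-\sum_{t<n}|v_t-\bar v_t|_1\}$.

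Let $U_\tau$ be the value of the QP obtained from $\mathbf P_\tau$ by fixing the binaries to $\bar v$. Let $C_\tau$ be the closed-loop cost incurred before time $\tau$.

**Theorem 3.** *Under Assumption 4, there are $n\ge n_0$, $\delta>0$, and $T_1\ge n$ with the following property. For all $T\ge T_1$ and all errors with $\sup_\tau|e_\tau|_\infty\le\delta$, the closed loop satisfies*

$$
U_\tau<\beta(n,\delta)-C_\tau\ \text{ for }\tau<n,\qquad U_\tau<c_0\ \text{ for }\tau\ge n. \tag{15}
$$

*These inequalities certify that $\bar v$, restricted to $[\tau,\sigma)$, is the unique optimal assignment of $\mathbf P_\tau$.*

*Proof.* See Appendix C. $\blacksquare$

The controller obtains $\bar v$ by padding the solution of $\mathbf P_0$ with zeros, and computes $\beta(n,\delta)$ and $c_0$ once. Every later step consists of one QP and one scalar comparison.

## VI. Comparison with Frontier Shifting

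We now show that Theorem 2 cannot be obtained by tightening the bounds of [1]. Exponential lower bounds for a single B&B solve are classical [17]. The point here is that one persists under warm starts, on a strictly dissipative system.

We recall the scheme of [1, Sections III and IV]. B&B keeps a partition of $\{0,1\}^{Tm}$ into subcubes, called the cover. Each subcube has a QP relaxation, in which its free binaries range over $[0,1]$. A subcube is split in two only after its QP is solved. At termination with tolerance $\varepsilon$, every relaxation has value at least $\theta_\tau-\varepsilon$. The next solve starts from the subcubes compatible with the applied binary input, shifted by one stage, with the new stage left free.

We call any such method *frontier shifting*, whatever its branching rule, its node selection, its incumbents, and its valid lower bounds on the relaxations.

Consider the system

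$$
x_{t+1}=-x_t/4+2v_t,\qquad\mathcal D=[-1,3]\times[0,1],\qquad\ell(x)=f(x)=(x-3/5)^2. \tag{16}
$$

It takes the form used in [1] once a constant state is appended. In the variables $\tilde x_t=(-1)^t(4/5-x_t)$ and $s_t=(-1)^{t+1}(1-2v_t)$, it is the filter $\tilde x_{t+1}=\tilde x_t/4+s_t$, driven by a switch $s_t=\pm1$ and tracking the square wave $(-1)^t/5$. The input $v\equiv0$ corresponds to switching at every step.

**Theorem 4.** *Consider (16) with any errors, possibly zero, that keep the state in $[-1,3]$. Assumptions 1–3 hold. Nevertheless, a frontier-shifting method with tolerance $\varepsilon$ solves at least $2^{T/4-7-\varepsilon}-1$ QPs during any $T$ consecutive steps after time $0$.*

*Proof.* *The assumptions.* Let $\bar z=0$ and $S(x):=\frac45(\ell(0)-\ell(x))$. For $v\in\{0,1\}$, expansion gives

$$
\ell(x)-\ell(0)+S(x)-S(-x/4+2v)=\frac{x^2}{20}+\frac{(x-2v)^2}5+\frac{12}{25}v. \tag{17}
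$$

This proves Assumption 1. All successor states lie in $[-3/4,9/4]$, so (S) holds. The input $v\equiv0$ makes the state decay geometrically, which gives Assumption 3.

*The size of a final cover.* Summing (17) shows that every feasible solution costs at least $\frac9{25}T+\frac45\ell(x_\tau)+\frac15\ell(x_\sigma)$. Thus $\theta_\tau\ge9T/25$.

Let $F(v)$ be the objective as a function of $v\in[0,1]^T$, and draw $v$ uniformly from $\{0,1\}^T$. Then $x_{\tau+i}-3/5$ has mean $1/5+(-1/4)^i(\xi_\tau-4/5)$. Its variance is zero for $i=0$ and at most $16/15$ otherwise. Since $|\xi_\tau-4/5|\le11/5$,

$$
\mathbb E F\le\frac{16T}{15}+\frac{T+1}{25}+\frac25\cdot\frac{11}5+\frac{16}{15}\Big(\frac{11}5\Big)^2\le\theta_\tau+\frac{3T}4+7.
$$

Let $\mathcal V$ be a subcube of the final cover $\mathscr V_\tau$, with $n(\mathcal V)$ free binaries. The conditional mean $\mathbb E[F\mid\mathcal V]$ equals the value of $F$ at the center of $\mathcal V$ plus the conditional variances of the states. Each free $v_t$ contributes variance $1$ to $x_{t+1}$. The center is feasible for the relaxation, so

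$$
\theta_\tau-\varepsilon\le\mathbb E[F\mid\mathcal V]-n(\mathcal V).
$$

Averaging over the cover gives $\mathbb E\,n(\mathcal V)\le3T/4+7+\varepsilon$. The subcube $\mathcal V$ has probability $2^{n(\mathcal V)-T}$. By Jensen's inequality, the number of subcubes in $\mathscr V_\tau$ is

$$
\mathbb E\,2^{T-n(\mathcal V)}\ge2^{T/4-7-\varepsilon}.
$$

*Renewal of the cover.* Let $\tau\ge T$. Every subcube in $\mathscr V_\tau$ descends from one in $\mathscr V_{\tau-T}$. That ancestor must contain the applied sequence $(v_{\tau-T},\dots,v_{\tau-1})$, so it is unique. Shifting does not increase the number of its descendants, and each split adds one at the price of a QP. The steps $\tau-T+1,\dots,\tau$ therefore contain at least $2^{T/4-7-\varepsilon}-1$ QP solves. $\blacksquare$

This does not contradict [1], whose asymptotic argument requires the cost to stop accumulating.

## VII. Conclusions

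We have shown that exact hybrid MPC can be warm started with a horizon-independent number of QPs per step. This holds for regular, strictly dissipative problems with bounded data and bounded excess cost, at every sufficiently long finite horizon. The gain comes from storing the proof of optimality in pieces that are local in time, of which only boundedly many must be recomputed.

Assumption 1 requires a single optimal long-run mode sequence. It excludes persistent ties, and autonomous limit cycles with several equally good phases. These cases remain open, as does the practical size of the constants in (12).

## Appendix A: Extensions and Limits

### A. Cold Start

Let Assumptions 1 and 2 hold, and suppose that the bound in Assumption 3 holds at $\tau=0$ for all horizons from $T_0$ to $T$. Then the initialization needs only $O(T)$ QPs. Solve the problem with horizon $T_0$, and extend it one stage at a time with the algorithm of Section IV. Each new core lies in the previous interval $\mathcal I$, and each extension creates one interior window. The proof of Theorem 2 thus applies to every extension.

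### B. Unknown Constants

List all tuples $(p,q,g,k,K)$ with rational $p,q$ that satisfy the first inequality in (5). Whenever the restricted problem is infeasible, a record is rejected, or (7) fails, discard the records and repeat the step with the next tuple. By the proof of Theorem 2, a tuple satisfying (12) is never abandoned. Under Assumptions 1–3 and for all sufficiently large $T$, the number of changes over the whole run is therefore bounded independently of $T$. Each change costs $O(T)$ QPs.

### C. Hardness without Strict Dissipativity

Take a Subset Sum instance with positive integers $a_1,\dots,a_T$, total $\Sigma$, and target $0\le s\le\Sigma$. Let $\xi_0=0$, $\mathcal D=[-2,2]\times[0,1]$, and $x_{t+1}=x_t/2+B_tv_t$, where $B_t=2^{-t}a_t/\Sigma$ for $1\le t\le T$ and $B_t=0$ otherwise. Let all costs vanish except $f_{T+1}(x)=(x-2^{-T}s/\Sigma)^2$, and let the model be perfect.

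Condition (S) holds, and Assumption 3 holds with $\bar z=0$ and $M=1$. The objective of $\mathbf P_0$ is identically zero. In $\mathbf P_1$ we have $x_{T+1}=2^{-T}\sum_ta_tv_t/\Sigma$, so $\theta_1=0$ exactly when the instance is solvable. Without Assumption 1, a single exact update is thus NP-hard.

## Appendix B: Proofs of Lemmas 1 and 2

Let $\ell_{\max}>0$ bound all stage costs on the sets $\mathcal D_t$.

### A. Proof of Lemma 1

In case (C), let $0<|\zeta|\le r$, and take the trajectory for the displacements $(r\zeta/|\zeta|,0)$. Its convex combination with $\bar z$, with weight $|\zeta|/r$, joins $\bar x_t+\zeta$ to $\bar x_{t+N}$ and has binaries $\bar v$. By convexity, its excess cost is at most $L|\zeta|$, where $L:=N\ell_{\max}/r$. The same holds for a displacement at the final time. Now steer from $x^1$ to the reference, follow it, steer to $x^2$, and continue optimally.

In case (S), an input sequence that is feasible from one state of $\mathcal X$ is feasible from all of them. The resulting states approach each other at rate $\gamma$, and the costs are uniformly Lipschitz on $\mathcal X$. Hence the functions $\Theta_t$ have a common Lipschitz constant $L$ on $\mathcal X$. Combine this with $\Theta_{t_1}(\bar x_{t_1})\le J_{t_1,t_2}(\bar z)+\Theta_{t_2}(\bar x_{t_2})$. $\blacksquare$

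### B. Proof of Lemma 2

*Primal estimates.* Here $\rho_t$ refers to $z^*$. By (10) and Assumption 3, $\sum_{t=\tau}^{\sigma-1}\alpha(\rho_t)\le M+2\omega(\Delta)$. Fix $\nu\in(0,r]$ and an integer $K_1>(M+2\omega(\Delta))/\alpha(\nu)$, and suppose $T\ge2K_1+2N$.

There are times $t_1\in[\tau,\tau+K_1)$ and $t_2\in[\sigma-K_1,\sigma)$ with $\rho_{t_1},\rho_{t_2}\le\nu$. Lemma 1 and the principle of optimality give $E_{t_1,t_2}(z^*)\le2L\nu$. The left-hand sides of (9) along $z^*$ are nonnegative, and their sum over $[t_1,t_2)$ is therefore at most

$$
\bar\nu:=2L\nu+2\omega(\nu).
$$

If $\bar\nu<c$, then $v_t^*=\bar v_t$ and $\alpha(\rho_t)\le\bar\nu$ on $[t_1,t_2)$. Summing over a subinterval gives $|E_{a,b}(z^*)|\le\bar\nu+\omega(\rho_a)+\omega(\rho_b)$.

Since $\bar\nu\to0$ as $\nu\to0$, for every $\mu>0$ there is $K_1(\mu)$ such that, whenever $T\ge2K_1+2N$,

$$
v_t^*=\bar v_t,\qquad\rho_t\le\mu,\qquad|E_{a,b}(z^*)|\le\mu \tag{18}
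$$

for all $t$ and $a\le b$ in $[\tau+K_1,\sigma-K_1)$.

*Costates in case (C).* Let $\mu\le\min\{r/2,1\}$, and let $[t,t+N]$ lie in the range of (18). By (3), every trajectory on $[t,t+N)$ with binaries $\bar v$ has $H_{t,t+N}\ge0$. Choose displacements of length $r$ in the directions of $\lambda_t$ and $-\lambda_{t+N}$. Then (4) gives

$$
0\le N\ell_{\max}-(r-\mu)\big(|\lambda_t|+|\lambda_{t+N}|\big).
$$

Hence $|\lambda_t|+|\lambda_{t+N}|\le2L$, and (18) yields $H_{t,t+N}(\bar z)\le(1+2L)\mu$.

For each $t$ and $i$, fix a trajectory $z^{t,i}$ from (C), with $\zeta_1$ equal to $r$ times the $i$th coordinate vector and $\zeta_2=0$. By the reflection property, $z(s):=\bar z+s(z^{t,i}-\bar z)$ is a trajectory with binaries $\bar v$ for $|s|\le1$. Define $\bar\lambda_{t,i}$ and $\chi$ by

$$
E_{t,t+N}(z(s))=r\bar\lambda_{t,i}s+\chi s^2.
$$

These coefficients do not depend on $\tau$, $T$, or $z^*$. Evaluating at $s=\pm1$ shows that $|r\bar\lambda_{t,i}|$ and $|\chi|$ are at most $N\ell_{\max}$. Moreover,

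$$
0\le H_{t,t+N}(z(s))=H_{t,t+N}(\bar z)+r(\bar\lambda_{t,i}-\lambda_{t,i})s+\chi s^2.
$$

Taking $s=\pm\sqrt\mu$ gives $|\lambda_{t,i}-\bar\lambda_{t,i}|\le(1+2L+N\ell_{\max})\sqrt\mu/r$. For small enough $\mu$, (11) follows with $K_0:=K_1(\mu)+N+1$.

*Costates in case (S).* For $\tau<t<\sigma$, the state $x_t^*$ is interior to $\mathcal X$. Thus (3) and the terminal optimality condition give

$$
\lambda_t=2Q_t^\top(Q_tx_t^*-y_t)+A_t^\top\lambda_{t+1},\qquad\lambda_\sigma=\nabla f_\sigma(x_\sigma^*).
$$

Since $\|A_t\|\le\gamma<1$, these costates are uniformly bounded. The same recursion along $\bar x$ has a unique bounded solution $\bar\lambda$ on $[0,\infty)$. If $[t,t+j]$ lies in the range of (18), subtracting the two recursions gives $|\lambda_t-\bar\lambda_t|\le C(\mu+\gamma^j)$, where $C$ depends only on $\gamma$ and the bounds on the data. Choose $\mu$ small, $j\ge N$ large, and $K_0:=K_1(\mu)+j+1$.

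In both cases, $\mathcal I$ is empty unless $T\ge2K_0\ge2K_1+2N$, so the condition on $T$ used above is no restriction. $\blacksquare$

## Appendix C: Proof of Theorem 3

We take $N$, $r$, and $L$ such that the steering construction of Lemma 1 applies to both $\bar z$ and the zero trajectory. Let $\mu>0$ be the least eigenvalue of $Q^\top Q$, and fix $0<\bar U<\min\{c_0,\mu r^2/4\}$.

We analyze the controller that always solves the QP with binaries $\bar v$. The last step shows that it coincides with the hybrid MPC controller.

*Step 1: $\beta(n,0)>\theta_\infty$ for all large $n$.* Otherwise, for infinitely many $n$ there is a trajectory $z^n$ with charge at most $\theta_\infty$. By compactness, a subsequence converges stage by stage to an infinite trajectory of cost at most $\theta_\infty$. This limit is a minimizer, so its binaries are $\bar v$.

Choose $n_1\ge n_0$ such that the limit costs more than $\theta_\infty-c_0$ on $[0,n_1)$. Far along the subsequence, $z^n$ has the same property and has binaries $\bar v$ on $[0,n_1)$. It pays at least $c_0$ more, either through the extra charge or through a later nonzero binary. This is a contradiction.

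Fix $n\ge n_0$ with $\beta(n,0)>\theta_\infty$ and $J_{n,\infty}(\bar z)<\bar U$. By compactness, $\beta(n,\delta)$ increases to $\beta(n,0)$ as $\delta$ decreases to zero.

*Step 2: the first $n$ steps.* Consider any sequence of runs with $T\to\infty$ and $\delta\to0$. We claim that, for each fixed $\tau$, the runs are eventually well defined up to time $\tau$, and

$$
\xi_\tau\to\bar x_\tau,\qquad C_\tau\to J_{0,\tau}(\bar z),\qquad\limsup U_\tau\le J_{\tau,\infty}(\bar z).
$$

The first two statements hold at $\tau=0$. Assume them at time $\tau$. Steer from $\xi_\tau$ to $\bar z$, follow it until time $\sigma-N$, and steer to the origin. Eventually this is feasible, and gives

$$
U_\tau\le J_{\tau,\infty}(\bar z)+L|\xi_\tau-\bar x_\tau|+L|\bar x_{\sigma-N}|.
$$

This proves the third statement.

Now concatenate the past of each run with its plan at time $\tau$. Every stagewise limit point is a trajectory from $\xi_0$, with binaries $\bar v$ and cost at most $\theta_\infty$. Its midpoint with $\bar z$ is also a trajectory. By strict convexity of the squared norm, the limit point has the same $Qx_t$ and $Ru_t$ as $\bar z$, and hence the same states and stage costs. This proves the first two statements at time $\tau+1$.

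Since the sequence of runs was arbitrary, all runs with large $T$ and small $\delta$ satisfy $C_\tau+U_\tau<\beta(n,\delta)$ for $\tau<n$, and $U_n\le\bar U$.

*Step 3: the later steps.* For $\tau\ge n$ all the fixed binaries vanish, so $U_\tau=U(\xi_\tau)$ for a single convex function $U$, which depends on $T$. Steering to the origin shows that $0\le U(x)\le L|x|$ for $|x|\le r$. By convexity, $U$ is $4L$-Lipschitz on the ball of radius $3r/4$.

Suppose $U_\tau\le\bar U$. All planned states before time $\sigma$ then have norm at most $r/2$. One of those at the times in $[\tau+1,\sigma-N]$ has norm at most $\sqrt{\bar U/(\mu(T-N))}$. Following the plan to that state and then steering to the origin bounds $U$ at the planned state for time $\tau+1$. If $\sqrt{n_x}\,\delta\le r/4$, the Lipschitz estimate gives

$$
U_{\tau+1}\le U_\tau-\mu|\xi_\tau|^2+\nu\le U_\tau-\frac{\mu}{L^2}U_\tau^2+\nu,\qquad\nu:=L\sqrt{\frac{\bar U}{\mu(T-N)}}+4L\sqrt{n_x}\,\delta.
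$$

For large $T$ and small $\delta$, we have $\nu\le\min\{\bar U/2,\ \mu\bar U^2/(4L^2)\}$. Treating $U_\tau\le\bar U/2$ and $U_\tau>\bar U/2$ separately yields $U_{\tau+1}\le\bar U<c_0$. This proves (15).

*Step 4: validity of the certificate.* Let $z$ be feasible for $\mathbf P_\tau$, with binaries different from $\bar v$. If $\tau\ge n$, it has a nonzero binary and costs at least $c_0$.

If $\tau<n$, prepend the closed-loop past to $z$. The first $n$ stages of the result are admissible in the definition of $\beta(n,\delta)$. Either they deviate from $\bar v$, or a later stage has a nonzero binary and costs at least $c_0$. In both cases, $z$ costs at least $\beta(n,\delta)-C_\tau$.

By (15), $z$ is strictly worse than the solution of the QP. $\blacksquare$
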